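# Value Functions and the Impossibility of Exact Duality in Convex Optimal Control Problems with Second Order Polyhedral Differential Inclusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all value functions of Mayer problems for autonomous second order differential inclusions with convex polyhedral graph. As functions of the initial data, they are exactly the convex functions whose epigraph is an analytic (Souslin) set. In each dimension, one inclusion with integer coefficients produces all of them. On a cube, and for functions with values in $[0,1]\cup\{+\infty\}$, the primal and dual value functions can be prescribed together, subject only to the evident necessary conditions. It follows that the duality gap cannot be removed by choosing a better dual. For one fixed polyhedral inclusion, no dual problem with a Borel description is exact, no Borel multiplier rule is both necessary and sufficient for optimality, and no sequence of discrete approximations converges for all initial data. The main step is to generate every bounded analytic convex set from polytopes by finitely many nested convex discrete inclusions.

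**AMS Subject Classifications.** 34A60, 49N15, 49M25, 90C46, 03E15.

## 1. Introduction

Mayer problems for convex differential inclusions (DFIs) cover linear control systems with state and mixed constraints, models of economic dynamics, and many of the continuous linear programs that go back to Bellman [3] (see [1]). Duality theory is asked to do two things for such problems: to express the optimal value as a supremum of lower bounds, and to recognize optimal arcs by means of multipliers.

In the paper [9], Mahmudov constructs a dual problem for second order DFIs. He dualizes discrete inclusions (DSIs) by infimal convolution, passes to a discrete-approximate problem, and formally lets the mesh tend to zero. He proves weak duality and shows that the two values agree whenever the Euler–Lagrange and transversality conditions can be satisfied. He also poses the problem of a duality theory for inclusions of arbitrary order.

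The known theorems on equality of the values need further hypotheses. The papers of Rockafellar [15,16] and of Pennanen and Perkkiö [11] treat convex problems of Bolza under interiority and growth conditions, with arcs of bounded variation when state constraints are present. For separated continuous linear programs with bounded controls, Pullan [13] obtains strong duality with measures as dual variables. Shindin and Weiss [17] prove that primal and dual feasibility suffice for a special class with constant coefficients, posed in spaces of measures. The recent work [6] closes gaps in infinite convex programming by means of new Lagrangians, under Slater's condition.

A gap for one particular dual does not settle the matter, since another dual may close it. This happens in finite-dimensional conic programming, through the facial reduction of Borwein and Wolkowicz [4] and Ramana's exact dual for semidefinite programs [14]. Likewise, Thibault's sequential multipliers [19] characterize optimality in reflexive spaces without a qualification condition. It is natural to expect such a theory for convex DFIs, at least for polyhedral ones, whose discrete approximations are ordinary linear programs.

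In the present work we show that no such theory exists. We deduce this from a complete description of the value functions.

1. The value functions of autonomous polyhedral problems are exactly the convex functions with analytic epigraph, and one inclusion realizes all of them (Theorem 5.1).
2. For normalized functions on a cube, the value function of the dual problem of [9] can be any lower semicontinuous convex minorant of the primal one (Theorem 5.2).
3. For one fixed polyhedral inclusion there is no exact Borel dual and no necessary and sufficient Borel multiplier rule. The multipliers may be functions, measures, distributions or sequences of these (Theorem 5.3).

The closest descriptive result known to us is the theorem of Preiss [12] (see also [7]), which answered a question of Klee. It states that finite-dimensional convex Borel sets are generated from compact convex sets by monotone countable unions and intersections. Here we reach all analytic convex sets, and we do so with finitely many linear differential inequalities.

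Several of our devices have predecessors. Monniaux [10] lifts states to a parabola and detects mixtures by a quadratic defect, and Lemma 3.1 rests on the same idea. Switching times that accumulate geometrically go back to Fuller [5]. Asarin and Maler [2] use nested accumulations to climb the arithmetical hierarchy with discontinuous vector fields. The coding of analytic sets by trees and the Kleene–Brouwer order is classical [8]. The new difficulty is convexity. Any two admissible histories can be averaged, and a finite-dimensional state does not remember which average was taken. Thus a trajectory cannot simply be made to guess one branch of a tree. Lemma 3.3 and Proposition 3.2 overcome this.

The paper is organized as follows.

In *Section 2* the primal and dual problems are stated and the required facts on analytic sets are collected.

In *Section 3* it is proved that nested convex DSIs generate every bounded analytic convex set.

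*Section 4* connects the discrete and continuous problems. A polyhedral second order inclusion serves as a clock, with whose help nested DSIs are carried out in unit time.

In *Section 5* the three results above are deduced, and problems with bounded velocities and accelerations are considered.

## 2. Preliminary Facts and Statement of the Problem

Throughout, $\mathbb N=\{0,1,\dots\}$ and $|\cdot|$ is the maximum norm. A *polyhedron* is a finite intersection of closed half-spaces, and a *polytope* is a bounded polyhedron. Either is *rational* if it can be defined by inequalities with integer coefficients. For $\Lambda=\{u:Au\le b\}$, the notation $u\in c\Lambda$ means $Au\le cb$. This condition is linear in $(u,c)$. A *section* of a set is obtained by fixing some of its coordinates at real values.

We consider the problem

$$(P_C)\qquad \inf\ \varphi(x(1),x'(1)),\quad x''(t)\in F(x(t),x'(t))\ \text{ a.e. on }[0,1],\quad x(0)\in Q_0,\quad x'(0)\in Q_1 .$$

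As in [9], the arcs belong to $W^{2,1}$, that is, $x$ and $x'$ are absolutely continuous. The dual problem of [9] is

$$(P_C^*)\qquad \sup\Big\{-\varphi^*\big(v^*(1)+{x^*}'(1),-x^*(1)\big)+\int_0^1M_F({x^*}''+{v^*}',v^*,x^*)\,dt-W_{Q_0}\big(-v^*(0)-{x^*}'(0)\big)-W_{Q_1}(x^*(0))\Big\}.$$

Here $x^*\in W^{2,1}$ and $v^*\in W^{1,1}$, $\varphi^*$ is the conjugate of $\varphi$, $W_Q$ is the support function of $Q$, and

$$M_F(a,b,c)=\inf\{\langle x,a\rangle+\langle v,b\rangle-\langle w,c\rangle:\ w\in F(x,v)\}.$$

All the problems that we construct have the form

$$F(x,v)=\{w:(v,w)\in\Pi\},\qquad Q_0=\{0\},\qquad \varphi(x,v)=\langle e,v\rangle, \tag{1}$$

where $\Pi$ and $Q_1$ are nonempty polyhedra and $e$ is a coordinate vector or zero. With $z=x'$, the problem is to minimize $\langle e,z(1)\rangle$ subject to $(z,z')\in\Pi$ and $z(0)\in Q_1$. The dual objective is $-\infty$ unless $v^*=-{x^*}'$ and $x^*(1)=-e$. Hence, with $p=-x^*$, the dual problem becomes

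$$\sup_{p\in W^{2,1},\ p(1)=e}\Big\{\inf_{z_0\in Q_1}\langle z_0,p(0)\rangle+\int_0^1\inf_{(z,w)\in\Pi}\big(\langle z,p'(t)\rangle+\langle w,p(t)\rangle\big)\,dt\Big\}. \tag{2}$$

A subset of a Polish space is *analytic* if it is empty or a continuous image of $\mathbb N^{\mathbb N}$. We use the following facts from [8, Sections 2.G, 14 and 26].

**(A1)** Borel sets are analytic. Analytic sets are preserved by finite products, countable unions and intersections, and Borel images and preimages. By Carathéodory's theorem, they are therefore preserved by convex hulls in $\mathbb R^d$.

**(A2)** An analytic set with analytic complement is Borel. The interval $[0,1]$ has an analytic subset that is not Borel.

**(A3)** There is an analytic set $U\subset[0,1]\times\mathbb R^m$ whose sections $U_\tau$, $\tau\in[0,1]$, run through all analytic subsets of $\mathbb R^m$.

**(A4)** In the Kleene–Brouwer order on finite sequences of natural numbers, $s$ precedes $s'$ if $s$ properly extends $s'$, or if $s$ has the smaller entry at the first place where they differ. This is a linear order. A set of finite sequences that is closed under initial segments is well ordered by it if and only if it has no infinite branch.

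**Definition 2.1** A function $V:\mathbb R^d\to[-\infty,+\infty]$ is *lower semianalytic* if all sets $\{V<c\}$ are analytic. By (A1), this is equivalent to its epigraph being analytic. It is *convex* if its epigraph is convex.

**Lemma 2.1** *For $A\subset\mathbb R\times\mathbb R^m$, the section of $\operatorname{conv}\{(t,t^2,u):(t,u)\in A\}$ at $(\tau,\tau^2)$ is $\operatorname{conv}\{u:(\tau,u)\in A\}$.*

*Proof.* A probability distribution with mean $\tau$ and second moment $\tau^2$ is concentrated at $\tau$. □

## 3. Convex Sets Generated by DSIs

For a bounded set $G\subset\mathbb R^d\times\mathbb R^d$, consider the DSI

$$(y_k,y_{k+1})\in G,\qquad k\in\mathbb N .$$

Let $\operatorname{Viab}G$ be the set of initial points $y_0$ of its infinite trajectories. Let $\operatorname{Null}G$ be the set of initial points of those infinite trajectories whose last coordinate satisfies $\limsup_k y_{k,d}\le0$.

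**Definition 3.1** $\mathcal D_0$ is the smallest class of sets that contains the rational polytopes and is closed under finite products, intersections with rational polyhedra, rational affine images, sections, and the operation Viab. The class $\mathcal D$ is defined in the same way, with the additional operation Null.

Both classes consist of bounded convex sets. They are closed under finite intersections and coordinate projections. We use these elementary operations without further comment.

First we show that a convex DSI can follow an arbitrary infinite list of instructions.

**Lemma 3.1** *Let $R_1,\dots,R_q\subset\mathbb R^d\times\mathbb R^d$ be nonempty rational polytopes, and let $(\sigma_k)$ be any sequence in $\{1,\dots,q\}$. The set of initial points of the sequences satisfying $(y_k,y_{k+1})\in R_{\sigma_k}$ for all $k$ belongs to $\mathcal D_0$.*

*Proof.* Put $\rho=1/(3q)$ and $b_\sigma=3(\sigma-1)\rho$. The intervals $J_\sigma=[b_\sigma,b_\sigma+\rho]\subset[0,1]$ are at mutual distance at least $2\rho$. Let $G_\sigma$ consist of the pairs $((\tau,\kappa,y),(\tau^+,\kappa^+,y^+))$ with

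$$(y,y^+)\in R_\sigma,\quad \tau^+,\kappa^+\in[0,1],\quad \tau=b_\sigma+\rho\tau^+,\quad \kappa=b_\sigma^2+2b_\sigma\rho\tau^++\rho^2\kappa^+ .$$

Then $G=\operatorname{conv}\bigcup_\sigma G_\sigma$ is a rational polytope. Put $\bar\tau_k=\sum_{j\ge0}\rho^jb_{\sigma_{k+j}}\in J_{\sigma_k}$. We claim that the required set is the section of $\operatorname{Viab}G$ at $(\bar\tau_0,\bar\tau_0^2)$.

A sequence $(y_k)$ as in the statement lifts to the trajectory $(\bar\tau_k,\bar\tau_k^2,y_k)$ of $G$.

Conversely, let $(\tau_k,\kappa_k,y_k)$ be a trajectory of $G$ with $(\tau_0,\kappa_0)=(\bar\tau_0,\bar\tau_0^2)$, and put $\delta_k=\kappa_k-\tau_k^2$. Write its $k$-th step as a convex combination, with weights $w_\sigma$, of one point from each $G_\sigma$. Let $t_\sigma,t_\sigma^+$ be the coordinates $\tau,\tau^+$ of these points. On each $G_\sigma$ we have $\kappa-\rho^2\kappa^+=\tau^2-\rho^2(\tau^+)^2$. Therefore

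$$\delta_k-\rho^2\delta_{k+1}=\sum_{\sigma<\sigma'}w_\sigma w_{\sigma'}\big[(t_\sigma-t_{\sigma'})^2-\rho^2(t^+_\sigma-t^+_{\sigma'})^2\big]\ge3\rho^2\sum_{\sigma<\sigma'}w_\sigma w_{\sigma'} .$$

Since $(\delta_k)$ is bounded, $\sum_k\rho^{2k}(\delta_k-\rho^2\delta_{k+1})=\delta_0=0$. All terms therefore vanish, and every step lies in a single $G_\sigma$. If $\tau_k=\bar\tau_k$, disjointness of the $J_\sigma$ gives $\sigma=\sigma_k$, and then $\tau_{k+1}=\bar\tau_{k+1}$. Induction finishes the proof. □

**Proposition 3.1** *Every compact convex set $K\subset\mathbb R^d$ belongs to $\mathcal D_0$.*

*Proof.* After scaling, $K\subset[-1,1]^d$. By strict separation, $K$ is defined by a sequence of inequalities $\langle a,(1,y)\rangle\le0$ with $a\in\mathbb Z^{d+1}$. On states $(y,s)\in[-1,1]^{d+1}$ consider the following finitely many relations, all of which leave $y$ unchanged:

$$s^+=\frac s2+\frac{\langle\varepsilon,(1,y)\rangle}{2d+2}\quad\big(\varepsilon\in\{-1,0,1\}^{d+1}\big),\qquad\text{and the test}\quad s\le0,\ \ s^+=0 .$$

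Write $a=\sum_{k<N}2^k\varepsilon^{(k)}$. Starting from $s=0$, the relations $\varepsilon^{(0)},\dots,\varepsilon^{(N-1)}$ produce $s=\langle a,(1,y)\rangle/((d+1)2^N)$. The test then checks the inequality and resets $s$. Concatenate these blocks for all the inequalities, apply Lemma 3.1, and take the section $s=0$. □

**Lemma 3.2** *Let $H\subset\mathbb R^m$ belong to $\mathcal D$. Let $K_{i,k}$ $(i,k\in\mathbb N)$ be compact convex subsets of a fixed cube in $\mathbb R^D\times\mathbb R^D\times\mathbb R^m$. Let $Z_i$ be the set of initial points $z_0$ of the sequences satisfying*

$$(z_k,z_{k+1},u_k)\in K_{i,k},\qquad u_k\in H,\qquad \limsup_k z_{k,D}\le0 .$$

*Then $\bigcap_iZ_i\in\mathcal D$.*

*Proof.* Put $T=\operatorname{diag}(1/2,1/4)$ and $\pi_k=T^k(1,1)=(2^{-k},4^{-k})$. Let $K$ be the convex hull of the closure of $\bigcup_{i,k}\{(\pi_i,\pi_k)\}\times K_{i,k}$. It is compact, so $K\in\mathcal D$. Taking the closure adds only points in which one of the first two pairs is $(0,0)$. By two applications of Lemma 2.1, the section of $K$ at $(\pi_i,\pi_k)$ is $K_{i,k}$.

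The following sets belong to $\mathcal D$:

$$G=\{((\pi,\pi',z),(\pi,T\pi',z^+)):\ (\pi,\pi',z,z^+,u)\in K\text{ for some }u\in H\},$$

$$G'=\{((\pi,z),(T\pi,z)):\ (\pi,\pi_0,z)\in\operatorname{Null}G\}.$$

The section of $\operatorname{Null}G$ at $(\pi_i,\pi_0)$ is $Z_i$. Hence the section of $\operatorname{Viab}G'$ at $\pi_0$ is $\bigcap_iZ_i$. □

The next lemma shows that one scalar inequality between consecutive stages is enough to detect infinite descent in a linear order, even when arbitrary mixtures are allowed. Define

$$\eta_0=1,\qquad\varepsilon_{m+1}=\frac{\eta_m}8,\qquad\eta_{m+1}=\frac{\varepsilon_{m+1}^{m+2}}{m+1}.$$

Given a linear order $\prec$ on $\mathbb N$, put $r_0(0)=1$ and

$$r_m(\nu)=\varepsilon_m^{\#\{\mu\le m\,:\ \mu\prec\nu\}},\qquad m\ge1,\quad 0\le\nu\le m. \tag{3}$$

Thus $0<r_m\le1$, and $r_m$ increases as one descends in the order $\prec$.

**Lemma 3.3** *Let $\lambda_m:\mathbb N\to[0,\infty)$ vanish outside $\{0,\dots,m\}$, and let all $\lambda_m$ have the same positive sum. Suppose that $\lambda_m(\nu)\to0$ for each $\nu$, and that*

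$$\sum_{\nu\le m+1} r_{m+1}(\nu)\lambda_{m+1}(\nu)\ge\sum_{\nu\le m} r_{m+1}(\nu)\lambda_m(\nu),\qquad m\in\mathbb N. \tag{4}$$

*Then the union of the supports of the $\lambda_m$ is not well ordered by $\prec$.*

*Proof.* Normalize the sums to $1$. The set $S=\{\nu:\lambda_m(\nu)\ge\eta_m\text{ for some }m\}$ contains $0$. Suppose that it has a $\prec$-least element $\nu$, and choose $m_0$ with $\lambda_{m_0}(\nu)\ge\eta_{m_0}$.

Fix $m\ge m_0$ and write $r=r_{m+1}$, $\varepsilon=\varepsilon_{m+1}$. The indices $\mu\prec\nu$ are not in $S$. Their contribution to the left side of (4) is therefore at most $(m+1)\eta_{m+1}=\varepsilon^{m+2}\le\varepsilon r(\nu)$. The indices $\mu\succ\nu$ satisfy $r(\mu)\le\varepsilon r(\nu)$, so they too contribute at most $\varepsilon r(\nu)$. The right side of (4) is at least $r(\nu)\lambda_m(\nu)$. Hence

$$\lambda_{m+1}(\nu)\ge\lambda_m(\nu)-2\varepsilon=\lambda_m(\nu)-\eta_m/4 .$$

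Since $\eta_{m+1}\le\eta_m/8$, we get $\lambda_m(\nu)\ge\eta_{m_0}/2$ for all $m\ge m_0$. This contradicts $\lambda_m(\nu)\to0$. □

Lemma 3.3 says nothing about how much of a mixture takes part in the descent. We shall compensate for this by an induction on the dimension of faces.

Write points of $\mathbb R^{d+1}$ as $v=(v_0,v_1,\dots,v_d)$. For a convex set $A\subset[-1,1]^d$, put

$$\widehat A=\{0\}\cup\{\theta(1,y):\ y\in A,\ 0\le\theta\le1\}.$$

Let $H_0$ be this set for $A=[-1,1]^d$. For a convex set $H$ with $0\in H\subset H_0$, put $\operatorname{cone}H=\bigcup_{t\ge0}tH$. For $v\in\operatorname{cone}H$, define the linear subspace

$$L_H(v)=\{w:\ v\pm\varepsilon w\in\operatorname{cone}H\text{ for some }\varepsilon>0\}.$$

It increases with $H$ and is unchanged by positive scaling of $v$. It also has the following properties.

**(L1)** We have $v\in L_H(v)$, and $\operatorname{cone}H$ contains a neighbourhood of $v$ in $L_H(v)$.

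**(L2)** If $v$ is a finite sum of elements of $\operatorname{cone}H$, then each summand lies in $L_H(v)$.

**(L3)** If $u\in L_H(v)\cap\operatorname{cone}H$, then $L_H(u)\subset L_H(v)$.

For (L1), apply the definition to a basis and take a convex hull. Property (L2) is immediate. Property (L3) follows from $v\pm\varepsilon\delta w=(v-\varepsilon u)+\varepsilon(u\pm\delta w)$.

**Proposition 3.2** *Let $C\subset[-1,1]^d$ be analytic and convex, and let $H\in\mathcal D$ satisfy $\widehat C\subset H\subset H_0$. Then there is $H'\in\mathcal D$ such that $\widehat C\subset H'\subset H$ and*

$$v\in\operatorname{cl}\big(L_H(v)\cap\operatorname{cone}\widehat C\big)\qquad\text{for every }v\in\operatorname{cone}H'. \tag{5}$$

*Proof.* Enumerate the finite sequences of natural numbers without repetition as $s_0=\varnothing,s_1,\dots$. Let $\prec$ be the Kleene–Brouwer order transferred to the indices, and let $r_m$ be given by (3).

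Enumerate the rational linear forms on $\mathbb R^{d+1}$ as $\psi_0,\psi_1,\dots$, and put $C_i=\{y\in C:\psi_i(1,y)>0\}$. If $C_i\ne\varnothing$, choose a continuous surjection $f_i:\mathbb N^{\mathbb N}\to C_i$. Let $A_{i,s}$ be the closed convex hull of $\{f_i(\beta):\beta\text{ extends }s\}$. These sets decrease as $s$ is extended. By continuity, they shrink to the point $f_i(\beta)$ along each $\beta$. If $C_i=\varnothing$, put $A_{i,s}=\varnothing$.

*Construction of $H'$.* For each $i$ we describe a sequence of steps acting on a state $z=(w,S,p,q,a)\in\mathbb R^{d+1}\times\mathbb R^{d+1}\times\mathbb R^3$. Each step uses an input $u\in H$. The old state, the new state and the input are restricted to the unit cubes $\{|\cdot|\le1\}$.

The opening step requires $\psi_i(u)\le0$ and replaces $w$ by $w-u$. It is followed by stages $m=0,1,\dots$. Stage $m$ consists of these steps:

- For $\nu=0,\dots,m$ in turn, require $u\in\widehat A_{i,s_\nu}$ and add to the state the vector
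$$\big(0,\ u,\ r_m(\nu)u_0,\ r_{m+1}(\nu)u_0,\ 2^{-\nu}u_0\big).$$
- Then require $S=w$ and $p\ge0$, and pass to the state $(w,0,-q,0,0)$.

Apart from the requirement $u\in H$, the $k$-th step is a compact convex condition $K_{i,k}$ on $(z,z^+,u)$. With $Z_i$ as in Lemma 3.2, define

$$H'=\Big\{v\in H:\ (v,0,0,0,0)\in\bigcap_iZ_i\Big\}\in\mathcal D .$$

Consider an admissible run from $(v,0,0,0,0)$. Denote its opening input by $\bar u$ and the inputs of stage $m$ by $u^{m,\nu}$, and put $\lambda_m(\nu)=u^{m,\nu}_0$. The tests $S=w$ say that

$$v=\bar u+\sum_{\nu\le m}u^{m,\nu}\qquad\text{for every }m. \tag{6}$$

The tests $p\ge0$ say that (4) holds. The condition on the last coordinate says that $\sum_\nu2^{-\nu}\lambda_m(\nu)\to0$.

*The inclusion $\widehat C\subset H'$.* Let $v\in\widehat C$ and fix $i$. If $\psi_i(v)\le0$, take $\bar u=v$ and all other inputs zero.

Otherwise $v=\theta(1,f_i(\beta))$ for some $\beta$ and $\theta\in(0,1]$. Let $s_{\nu_m}$ be the longest initial segment of $\beta$ among $s_0,\dots,s_m$. Take $u^{m,\nu_m}=v$ and all other inputs zero. Then (6) holds. So does (4), because $\nu_{m+1}\preceq\nu_m$. Finally, $\nu_m\to\infty$ and all states remain in the unit cube. Thus the run is admissible.

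*Proof of (5).* By homogeneity we may take $v=\theta(1,y)\in H'$ with $\theta>0$. Put $L=L_H(v)$ and $B=\{y'\in C:(1,y')\in L\}$. Suppose that (5) fails. Then $y$ lies outside the compact convex set $\operatorname{cl}B$. Hence there is $i$ with $\psi_i(v)>0$ and $\psi_i(1,\cdot)\le0$ on $B$. In particular $B\cap C_i=\varnothing$.

Take an admissible run for this $i$. Since $\psi_i(\bar u)\le0$, we have $\bar u\ne v$. Every nonzero element $u$ of $H_0$ has $u_0>0$, so by (6) the $\lambda_m$ have a common positive sum. Thus Lemma 3.3 applies.

By (6) and (L2), all $u^{m,\nu}$ lie in $L$. So whenever $\lambda_m(\nu)>0$, the sequence $s_\nu$ belongs to

$$\mathcal T=\{s:\ (1,y')\in L\text{ for some }y'\in A_{i,s}\}.$$

The set $\mathcal T$ is closed under initial segments, and by Lemma 3.3 it is not well ordered. By (A4) it has an infinite branch $\beta$. The sets $A_{i,s}$ shrink to $f_i(\beta)$ along this branch, and $L$ is closed. Hence $(1,f_i(\beta))\in L$, so $f_i(\beta)\in B\cap C_i$, a contradiction. □

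**Theorem 3.1** *Every bounded analytic convex set $C\subset\mathbb R^d$ belongs to $\mathcal D$.*

*Proof.* We may assume $C\subset[-1,1]^d$. Starting from the polytope $H_0$, define $H_{j+1}=H_j'$ by Proposition 3.2. We show that $H_{d+1}=\widehat C$. Then $C$ is the section of $H_{d+1}$ at $v_0=1$.

Let $0\ne v\in H_{d+1}$. The $d+2$ subspaces $L_{H_0}(v)\supset\dots\supset L_{H_{d+1}}(v)$ of $\mathbb R^{d+1}$ are nonzero. Hence $L_{H_j}(v)=L_{H_{j+1}}(v)=:L$ for some $j\le d$.

By (L1), every $u\in L$ near $v$ belongs to $\operatorname{cone}H_{j+1}$. By (5) and (L3), such a point satisfies

$$u\in\operatorname{cl}\big(L_{H_j}(u)\cap\operatorname{cone}\widehat C\big)\subset\operatorname{cl}\big(L\cap\operatorname{cone}\widehat C\big).$$

A convex subset of the finite-dimensional space $L$ has the same interior as its closure. Therefore $v\in\operatorname{cone}\widehat C$. Since $v_0\le1$, we conclude that $v\in\widehat C$. □

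## 4. Passage from DSIs to Polyhedral DFIs

We now carry out the operations of Definition 3.1 by linear differential inequalities with constant coefficients. Since the operations are nested, each construction has to work on arbitrarily short intervals.

**Definition 4.1** A bounded set $C\subset\mathbb R^d$ is *rationally representable* if there are rational polyhedra $\Pi,\Lambda_0,\Lambda_1$ and a constant $M$ with the following property. For every $\ell\in(0,1]$ and $y\in\mathbb R^d$, the system

$$(z,z')\in\Pi\ \text{ a.e. on }[0,\ell],\qquad(y,z(0))\in\Lambda_0,\qquad z(\ell)\in\Lambda_1 \tag{7}$$

has an absolutely continuous solution if and only if $y\in C$, and in that case it has one with $|z(0)|+\int_0^\ell|z'|\,dt\le M$. The representation is *Lipschitz* if this solution can also be chosen with $|z'|\le M$ a.e. A set is *(Lipschitz) representable* if it is a section of a set that has a (Lipschitz) rational representation.

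Put $t_k=(1-2^{-k})\ell$ and $I_k=[t_k,t_{k+1}]$. The following inclusion describes a particle in an orthant whose acceleration lies in a simplex. Although it is convex, it forces infinitely many exact switchings.

**Lemma 4.1** *With indices taken modulo $4$, consider on $[0,\ell]$ the system*

$$g_j''=8\chi_j-6\chi_{j-1}+\chi_{j-2},\qquad g_j\ge0,\qquad\chi_j\ge0,\qquad\sum_{j=0}^3\chi_j=1. \tag{8}$$

*Let the initial values be $(g_0,g_0')=(\ell^2,-4\ell)$, $(g_1,g_1')=(\ell^2/2,\ell)$, and $(g_j,g_j')=(0,0)$ for $j=2,3$. The system has exactly one solution. For this solution, $\chi_j=1$ a.e. on $I_k$ whenever $k\equiv j\pmod 4$.*

*Proof.* Let $h$ be the length of $I_k$ and let $j\equiv k$. Suppose that at $t_k$

$$(g_j,g_j')=(4h^2,-8h),\qquad(g_{j+1},g'_{j+1})=(2h^2,2h), \tag{9}$$

and that the other two pairs vanish. This holds for $k=0$. Since $g_j''\le8$,

$$0\le g_j(t_{k+1})=-4h^2+\int_0^h(h-s)\,g_j''(t_k+s)\,ds\le0 .$$

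Hence $g_j''=8$, that is, $\chi_j=1$, a.e. on $I_k$. With $s=t-t_k$ we get

$$g_j=4(h-s)^2,\qquad g_{j+1}=2h^2+2hs-3s^2,\qquad g_{j+2}=s^2/2,\qquad g_{j+3}=0 .$$

These functions are nonnegative for $0\le s\le h$. At $s=h$ they satisfy the induction hypothesis with $j+1$ and $h/2$ in place of $j$ and $h$. This proves uniqueness. It also proves existence, because the second derivatives are bounded. □

**Proposition 4.1** *If $G\subset\mathbb R^d\times\mathbb R^d$ is representable, then so are $\operatorname{Null}G$ and $\operatorname{Viab}G$. If $G$ is Lipschitz representable, then so is $\operatorname{Viab}G$.*

*Proof.* The real parameters defining a section can be carried along as additional constant coordinates of the DSI, placed before $y$. So we may assume that $G$ has a rational representation $\Pi,\Lambda_0,\Lambda_1$. We construct one for $\operatorname{Null}G$.

*The system.* If $r'=0$, $s'=-r$ and $s(\ell)=0$, then $s(0)=\ell r$. Auxiliary coordinates of this kind make $\ell$, $\ell^2$ and $\ell y$ available in the initial conditions. We can therefore include the clock (8), whose states are $g_j$, $g_j'$ and primitives of the $\chi_j$.

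Introduce further states $c,\bar c,a,b\in\mathbb R$ and $Y,Y^+,\bar Y\in\mathbb R^d$, and a state $\zeta$ of the same dimension as the state in the representation of $G$. Impose

$$(\bar c,\bar Y)(0)=\tfrac\ell4(1,y),\qquad a(\ell)=0 .$$

On $I_k$ with $k\equiv j\pmod 4$ we want the following conditions to hold a.e.:

$$\begin{aligned}
j=0:&\quad(c,Y,Y^+)'=0,\quad(c,Y)=(\bar c,\bar Y),\quad(Y,Y^+,\zeta)\in c\Lambda_0,\quad b=Y_d;\\
j=1:&\quad(c,Y,Y^+)'=0,\quad(\zeta,\zeta')\in c\Pi,\quad b'=-a;\\
j=2:&\quad(c,Y,Y^+)'=0,\quad(\bar c,\bar Y)=\tfrac1{16}(c,Y^+),\quad\zeta\in c\Lambda_1,\quad b\le0;\\
j=3:&\quad(\bar c,\bar Y)'=0 .
\end{aligned} \tag{10}$$

Each line is a finite list of rational linear inequalities $\gamma\le0$. To obtain an autonomous system, we impose each inequality of line $j$ on all of $[0,\ell]$ in the form

$$\gamma\le M'(1-\chi_j), \tag{11}$$

with an integer $M'$ chosen below. By Lemma 4.1, (11) implies (10).

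*A solution yields a trajectory of $G$.* Conditions in (10) that involve no derivatives hold at the endpoints of $I_k$ too, by continuity. Let $h_i=16^{-i}\ell/4$ be the length of $I_{4i+1}$. Suppose that $(\bar c,\bar Y)(t_{4i})=h_i(1,y_i)$, which holds for $i=0$ with $y_0=y$.

Then on $I_{4i}\cup I_{4i+1}\cup I_{4i+2}$ we have

$$(c,Y,Y^+)=h_i(1,y_i,y_{i+1}) \tag{12}$$

for some vector $y_{i+1}$. The restriction of $\zeta/h_i$ to $I_{4i+1}$ solves the system representing $G$, with length $h_i$ and data $(y_i,y_{i+1})$. Hence $(y_i,y_{i+1})\in G$. Lines $j=2,3$ give $(\bar c,\bar Y)(t_{4i+4})=h_{i+1}(1,y_{i+1})$, so the induction continues. The conditions on $b$ give

$$y_{i,d}\le\frac1{h_i}\int_{I_{4i+1}}a\,dt\longrightarrow a(\ell)=0 .$$

Thus $y\in\operatorname{Null}G$.

*A trajectory of $G$ yields a solution.* Let $(y_i)$ be a trajectory with $y_0=y$ and $\limsup y_{i,d}\le0$. Let $z_i$ be a solution for length $h_i$ and data $(y_i,y_{i+1})$ that satisfies the bound in Definition 4.1. Put $a_i=\sup_{k\ge i}\max(y_{k,d},0)$, so that $a_i\downarrow0$.

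On $I_{4i}\cup I_{4i+1}\cup I_{4i+2}$ use (12) and $a=a_i$. On $I_{4i+1}$ put

$$\zeta(t)=h_iz_i(t-t_{4i+1}),\qquad b(t)=h_iy_{i,d}-a_i(t-t_{4i+1}),$$

and extend $\zeta,b$ continuously by constants to $I_{4i}$ and $I_{4i+2}$. Interpolate all these states affinely on $I_{4i+3}$, which has length $h_i/4$. Let $(\bar c,\bar Y)$ move affinely from $h_i(1,y_i)$ to $h_{i+1}(1,y_{i+1})$ on $I_{4i+1}$ and be constant on the other intervals. Then (10) holds.

All the following estimates are uniform in $\ell$, $y$ and $i$. On $[t_{4i},t_{4i+4}]$, the states $c,\bar c,b,Y,Y^+,\bar Y,\zeta$ have size and variation $O(h_i)$. The state $a$ is bounded and decreases to zero. Hence all of them extend absolutely continuously to $[0,\ell]$, with the bound required in Definition 4.1.

All derivatives are uniformly bounded, except possibly $a'$, and $\zeta'$ on the intervals $I_{4i+1}$. But $a'$ does not occur in (10), and $\zeta'$ occurs only in line $j=1$, which is satisfied on those intervals. So every $\gamma$ is bounded above a.e. by one integer $M'$. With this choice, (11) holds.

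For $\operatorname{Viab}G$, omit $a$ and $b$. If the $z_i'$ are uniformly bounded, then so are all derivatives of the constructed solution. □

**Theorem 4.1** *Let $C\subset\mathbb R^d$ be nonempty, bounded, analytic and convex. There are rational polyhedra $\Pi,Q$ and a real vector $\vartheta$ such that the system*

$$(z,z')\in\Pi\ \text{ a.e. on }[0,1],\qquad z(0)\in\{(y,\vartheta)\}\times Q \tag{13}$$

*has an absolutely continuous solution if and only if $y\in C$. Moreover:*

*(i) the first $d$ coordinates of every solution are constant;*

*(ii) one coordinate $\chi_0$ of $z'$ satisfies $0\le\chi_0\le1$ on $\Pi$, and along every solution it equals $1$ a.e. on $[0,\frac12]$ and $0$ a.e. on $[\frac12,\frac34]$;*

*(iii) if $C$ is compact, then $\Pi$ and $Q$ can be taken to be polytopes.*

*Proof.* A rational polytope is Lipschitz representable by means of $\Lambda_0$ alone. A product is represented by placing two systems side by side. For an intersection with a rational polyhedron, add its inequalities to $\Lambda_0$. For a rational affine image, apply the map to the $y$-component of $\Lambda_0$. A section of a section is a section.

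Together with Proposition 4.1, this shows that the sets of $\mathcal D$ are representable and those of $\mathcal D_0$ are Lipschitz representable. By Theorem 3.1 and Proposition 3.1, $C$ is representable, and it is Lipschitz representable if it is compact.

Apply the construction of Proposition 4.1 once more, to $C=\operatorname{Viab}\{(y,y):y\in C\}$, with $\ell=1$. The auxiliary coordinates that compute $\ell,\ell^2,\ell y$ are now unnecessary, so the resulting system has no terminal constraint. Its clock gives (ii).

Let $\tilde z$ be its state and $(y,\vartheta,\tilde z(0))\in\Lambda_0$ its initial condition. Adjoin $y$, $\vartheta$ and a vector $z^0$ as constant coordinates. Put the condition $(y,\vartheta,z^0)\in\Lambda_0$ into $\Pi$, and let $Q=\{(\tilde z,z^0):\tilde z=z^0\}$. This gives (13) and (i). In the Lipschitz case, intersect $\Pi$ and $Q$ with sufficiently large cubes. □

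## 5. Value Functions and Dual Problems for Polyhedral DFIs

We can now describe all value functions.

**Theorem 5.1** *For every $d$ there are data (1) with $\Pi$ rational, and a polyhedron $Q$, with the following property. Let $\alpha(y,\tau)$ be the value of $(P_C)$ for*

$$Q_1=\{(y,\tau,\tau^2)\}\times Q,\qquad y\in\mathbb R^d,\quad\tau\in[0,1].$$

*A function $V:\mathbb R^d\to[-\infty,+\infty]$ equals $\alpha(\cdot,\tau)$ for some $\tau$ if and only if it is convex and lower semianalytic. In that case $\tau$ can be chosen so that all finite values are attained.*

*Proof.* For fixed $\tau$, the pairs $(y,x)$ with $x$ feasible form a closed convex subset of the separable Banach space $\mathbb R^d\times W^{2,1}$. Hence $\alpha(\cdot,\tau)$ is convex. Each set $\{\alpha(\cdot,\tau)<c\}$ is the projection of a Borel set, so it is analytic. This argument applies to any problem with closed convex constraints and continuous convex cost.

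For the converse, take $U\subset[0,1]\times\mathbb R^{d+1}$ from (A3), and put

$$E=\operatorname{conv}\{(y,\tau,\tau^2,h):(\tau,y,h)\in U\},\qquad B=\{\theta(1,u):\theta>0,\ u\in E\}\cap[-1,1]^{d+4}.$$

The set $B$ is nonempty, bounded, analytic and convex. A point $u$ lies in $E$ if and only if $(1,u)/c\in B$ for some $c\ge1$.

Let $\Pi_B,Q_B,\vartheta$ be given by Theorem 4.1 for $B$. Consider the system with state $(c,z)$,

$$c'=0,\qquad c\ge1,\qquad(z,z')\in c\Pi_B,\qquad z(0)\in\{(1,y,\tau,\tau^2,h,c\vartheta)\}\times cQ_B,$$

where the initial values of $h$ and $c$ are otherwise free. The differential constraint is a rational polyhedron. After a permutation of coordinates, the initial set has the form $\{(y,\tau,\tau^2)\}\times Q$ with $Q$ a fixed polyhedron.

Take the constant coordinate $h$ as the cost. Dividing $z$ by $c$, we see that $h$ is feasible exactly when $(y,\tau,\tau^2,h)\in E$. By Lemma 2.1, this means $(y,h)\in\operatorname{conv}U_\tau$. It remains to choose $\tau$ with $U_\tau=\operatorname{epi}V$. □

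To compute dual values we need the following standard fact (compare [15]). We include a proof for the precise class of adjoint arcs in (2).

**Proposition 5.1** *If $\Pi$ and $Q_1$ in (1) are nonempty polytopes, then $\inf(P_C)=\sup(P_C^*)$, the value $+\infty$ being allowed.*

*Proof.* Let $X$ be the set of $(z_0,z,w)\in Q_1\times L^2\times L^2$ with $(z,w)\in\Pi$ a.e. It is convex and weakly compact. For $p\in W^{2,1}$ with $p(1)=e$, and with $Z(t)=z_0+\int_0^tw$, put

$$\mathcal L=\langle z_0,p(0)\rangle+\int_0^1\big(\langle z,p'\rangle+\langle w,p\rangle\big)\,dt=\langle e,Z(1)\rangle+\int_0^1\langle z-Z,p'\rangle\,dt .$$

A measurable choice of minimizing vertices of $\Pi$ shows that $\min_X\mathcal L$ is the objective in (2). The second expression shows that $\sup_p\mathcal L$ equals $\langle e,Z(1)\rangle$ if $z=Z$ a.e., and $+\infty$ otherwise.

The function $\mathcal L$ is affine in each argument and weakly continuous on the compact convex set $X$. The Kneser–Fan minimax theorem [18, Theorem 4.2] therefore gives $\min_X\sup_p\mathcal L=\sup_p\min_X\mathcal L$. □

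When $Q_1=\{(y,\vartheta)\}\times Q$, the dual value is a supremum of affine functions of $y$. It is therefore convex and lower semicontinuous, and by weak duality it does not exceed the primal value. For normalized functions, there are no other restrictions.

**Theorem 5.2** *Let $V,W:[0,1]^d\to[0,1]\cup\{+\infty\}$ be convex, with $W\le V$. Suppose that $W$ is lower semicontinuous and that $V$ is lower semianalytic and not identically $+\infty$. Then there are data (1) with $\Pi$ rational, a rational polyhedron $Q$ and a real vector $\vartheta$ such that, for $Q_1=\{(y,\vartheta)\}\times Q$,*

$$\inf(P_C)=V(y),\qquad\sup(P_C^*)=W(y)\qquad\text{for all }y\in[0,1]^d .$$

*The infimum is attained whenever it is finite.*

*Proof.* Put $E_1=\{(y,h):W(y)\le h\le1\}$ and $E_2=\{(y,h):V(y)\le h\le1\}$. Both are convex, $E_1$ is compact, $E_2$ is analytic, and $\varnothing\ne E_2\subset E_1\subset[0,1]^{d+1}$.

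Take the systems of Theorem 4.1 for these two sets, with polyhedra $\Pi_1,\Pi_2$, using (iii) for the first. Denote their constant leading coordinates by $u=(y,h)$ and $\tilde u$. Add the constraints $u\in[0,1]^{d+1}$ to $\Pi_1$ and $\tilde u\in[0,1]^{d+1}$ to $\Pi_2$. At time zero prescribe $y$ and the two parameter vectors, and leave $h\in[0,1]$ and $\tilde u\in[0,1]^{d+1}$ free. The cost is $h$.

Couple the two systems by one more scalar state $a$, with $a(0)=0$, with $a'$ unrestricted, and with

$$|u-\tilde u|+\chi_0-1\le a\le\chi_0 . \tag{14}$$

Here $\chi_0$ is the coordinate in Theorem 4.1(ii) for the first system. Condition (14) is polyhedral. Let $\Pi$ be the polyhedron of the coupled system.

Along any solution, $a\ge|u-\tilde u|$ on $[0,\frac12]$ and $a\le0$ on $[\frac12,\frac34]$. Since $a$ is continuous, $u=\tilde u$. Conversely, if $u=\tilde u$, then $a\equiv0$ satisfies (14). Thus $h$ is feasible exactly when $(y,h)\in E_2$. This gives the primal value and its attainment.

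Now consider (2). Because $a'$ is unrestricted, the objective is $-\infty$ unless the component of $p$ corresponding to $a$ vanishes identically. In that case the objective depends only on the projection of $\Pi$ that eliminates $a$ and $a'$. This projection is $\Pi_1\times\Pi_2$: there $|u-\tilde u|\le1$, so $a=\chi_0$ always satisfies (14).

Hence the dual problem splits into the duals of the two uncoupled problems. The first has value $W(y)$, by Proposition 5.1. The second is the dual of a feasible problem with zero cost. Its value is at most $0$ by weak duality, and the zero adjoint arc gives $0$. The total is $W(y)$. □

For instance, $V\equiv1$ and $W\equiv0$ are possible. So convexity, polyhedrality and the existence of an optimal arc do not imply equality of the values of $(P_C)$ and $(P_C^*)$.

We now show that this defect is not particular to $(P_C^*)$. A *standard Borel space* is a Borel subset of a Polish space, with its Borel sets. Separable Banach spaces, the usual spaces of measures and distributions on an interval, and countable products of these are examples.

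**Theorem 5.3** *There are data (1) with $\Pi$ rational, a rational polyhedron $Q$ and a real vector $\vartheta$ with the following properties. For each $\tau\in[0,1]$, the problem $(P_C)$ with $Q_1=\{(\tau,\tau^2,\vartheta)\}\times Q$ has an optimal arc, and its value $\alpha(\tau)$ is $0$ or $1$. For every standard Borel space $\Omega$:*

*(i) there is no Borel function $\Psi:[0,1]\times\Omega\to[-\infty,+\infty]$ such that $\alpha(\tau)=\sup_{\omega}\Psi(\tau,\omega)$ for all $\tau$;*

*(ii) there is no Borel set $\mathcal M\subset[0,1]\times W^{2,1}\times\Omega$ such that, for all $\tau$, a feasible arc $x$ is optimal if and only if $(\tau,x,\omega)\in\mathcal M$ for some $\omega$.*

*In addition:*

*(iii) no sequence of Borel functions converges to $\alpha$ at every point. This applies to the values of any sequence of finite linear programs whose data are Borel functions of $\tau$, and in particular to the discrete-approximate problems of [9] and their duals.*

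*Proof.* By (A2), choose an analytic set $A\subset[0,1]$ that is not Borel. Its complement is not analytic. Put

$$E=\operatorname{conv}\big(\{(\tau,\tau^2,0):\tau\in A\}\cup\{(\tau,\tau^2,1):\tau\in[0,1]\}\big),\qquad V(y)=\inf\{h:(y,h)\in E\}.$$

The function $V$ is convex and lower semianalytic on $[0,1]^2$. Apply Theorem 5.2 with $W\equiv0$. By Lemma 2.1, $\alpha(\tau)=V(\tau,\tau^2)$ equals $0$ on $A$ and $1$ off $A$. Thus $\alpha$ is not Borel, which proves (iii).

If $\Psi$ were as in (i), then $[0,1]\setminus A$ would be the projection of the Borel set $\{\Psi>\frac12\}$. If $\mathcal M$ were as in (ii), then $[0,1]\setminus A$ would be the projection of the Borel set

$$\{(\tau,x,\omega)\in\mathcal M:\ x\text{ is feasible for }\tau\text{ and has cost }1\}.$$

In either case $[0,1]\setminus A$ would be analytic, a contradiction. □

In (i), dual constraints are included by setting $\Psi=-\infty$ where they fail. Neither concavity of the dual nor attainment of its supremum is assumed.

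**Remark 5.1** The substitution $z=x^{(k-1)}$, with zero initial values for the lower derivatives, transfers Theorems 5.1 and 5.3 to inclusions of any order $k\ge1$.

**Remark 5.2** A convex function is continuous on the relative interior of its domain. So the obstruction in Theorem 5.3 occurs at degenerate initial data, and it is consistent with duality theorems that assume a Slater condition. It also depends on the class $W^{2,1}$ used in [9]. For arcs in $W^{2,p}$ with $1<p<\infty$, weak compactness makes the strict sublevel sets of the value function $\sigma$-compact. The following example shows that a weaker obstruction remains even when velocities and accelerations are bounded.

**Example 5.1** Enumerate the rationals of $[0,1]$ as $\tau_1,\tau_2,\dots$. The set

$$E=\operatorname{conv}\big(\{(\tau,\tau^2,1):\tau\in[0,1]\}\cup\{(\tau_k,\tau_k^2,1-1/k):k\ge1\}\big)$$

is the convex hull of a compact set, so it is compact. Apply Theorem 4.1(iii) to $E$. Prescribe the first two coordinates as $(\tau,\tau^2)$ and minimize the third over $[0,1]$. By Proposition 5.1 there is no duality gap. By Lemma 2.1, the value satisfies $\alpha(\tau)\ge1$ exactly when $\tau$ is irrational.

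Suppose that $\alpha(\tau)=\max_{\omega\in\Omega}\Psi(\tau,\omega)$ for all $\tau$, where $\Omega$ is a $\sigma$-compact topological space and $\Psi$ is jointly upper semicontinuous. Then the irrationals in $[0,1]$ would be the projection of the closed set $\{\Psi\ge1\}$ along $\Omega$. They would form an $F_\sigma$ set, contrary to Baire's theorem.

Every dual Banach space is $\sigma$-compact in its weak* topology. Hence no weak* upper semicontinuous dual with finitely many multipliers in such spaces is always exact and attained. This includes measures and finitely additive measures.

## 6. Conclusion

Autonomous polyhedral second order inclusions already produce every value function that a closed convex Mayer problem can have. Analyticity and convexity of the epigraph are the only restrictions. The proof passes from discrete to continuous problems without approximation: nested convex discrete inclusions generate the analytic convex sets, and a polyhedral clock carries them out in unit time.

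For absolutely continuous trajectories, this settles negatively the question of a general exact duality theory for convex differential inclusions of any order. The qualification conditions in the known theorems cannot all be removed by enlarging the space of multipliers, as long as the dual problem or multiplier rule has a Borel description. This distinguishes such problems from finite linear and semidefinite programs. We have not tried to keep the state dimension small, and the least dimension in which exact duality becomes impossible remains open.
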